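\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Classifying monotone linear operators by splitting off the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edwards determined which combinations of para-, strict, $3$-cyclic, $3^*$- and maximal monotonicity occur for linear operators on $\RR^2$, on $\RR^n$ and on Hilbert space. A short proof is given that uses no convex analysis and no quoted result on monotone operators. One orthogonal splitting accounts for the restrictions in finite dimensions, and one formula in the plane checks the examples. The results on paramonotonicity of $3^*$-monotone linear relations are included.
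\end{abstract}

\section{Introduction}

An operator $T:X\to2^X$ on a real Hilbert space is \emph{monotone} when
\[
\ip{x-y}{x^*-y^*}\ge0
\]
for any two points $(x,x^*)$, $(y,y^*)$ of its graph $\gra T$. Results on variational inequalities and on ranges of sums usually ask for somewhat more, and five of the usual requirements are the following.

\begin{definition}[the five classes]\label{d:classes}
Let $T$ be monotone, and let $(x,x^*)$, $(y,y^*)$, $(z,z^*)$ range over $\gra T$. Then $T$ is
\begin{center}
\begin{tabular}{lll}
PM & paramonotone & if $\ip{x-y}{x^*-y^*}=0$ forces $(x,y^*),(y,x^*)\in\gra T$;\\
SM & strictly monotone & if $\ip{x-y}{x^*-y^*}=0$ forces $x=y$;\\
3CM & $3$-cyclic monotone & if always $\ip{x-y}{x^*}+\ip{y-z}{y^*}+\ip{z-x}{z^*}\ge0$;\\
3* & $3^*$-monotone & if $\sup_{(y,y^*)}\ip{z-y}{y^*-x^*}<+\infty$ for each $z$ and $x^*$;\\
MM & maximal monotone & if no monotone graph properly contains $\gra T$.
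\end{tabular}
\end{center}
As in the tables of \cite{Edwards}, the \emph{code} of $T$ records PM, SM, 3CM and 3*, in that order, with $1$ for a property that holds and $0$ for one that fails.
\end{definition}

The class 3* was introduced in \cite{BH}; for paramonotonicity see \cite{Iusem}. The main result of Edwards \cite{Edwards} is the complete comparison of the five classes for monotone linear operators. These are always maximal monotone, and their codes on $\RR^2$ are exactly $0000$, $1011$, $1101$ and $1111$. The code $1001$ joins the list on $\RR^n$ for $n\ge3$, and $1000$ and $1100$ join it in infinite dimensions. This is Theorem~\ref{t:main} below.

The substantial step is that paramonotone matrices are $3^*$-monotone, a result that goes back to \cite{BBW}. In \cite{Edwards} it is deduced from a theorem of Bauschke, Wang and Yao \cite[Theorem~4.7]{BWY}, whose proof uses the Fitzpatrick function, Fenchel conjugation and the Br{\o}ndsted--Rockafellar theorem. The plane is treated separately, through a kernel criterion from \cite{Iusem}, determinants, and the representation of symmetric operators as subdifferentials. The code $1001$ is then obtained from the spectral analysis of a particular $3\times3$ matrix.

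Here one observation replaces all three arguments: a paramonotone matrix is $B\times\mathbf 0$ with $B$ strictly monotone, and the zero factor affects no digit of the code except SM. Thus the matrix is $3^*$-monotone because $B$ is coercive. In the plane, a nontrivial zero factor leaves room only for a scalar $B$. In $\RR^3$ there is room for a planar $B$, and $1001$ appears with no further calculation.

What is offered is this shorter route; its ingredients have precedents. The splitting is an orthogonal form of Luo and Tseng's factorization of such matrices as $E^{\mathsf T}BE$ with $B$ positive definite \cite{LT}. That coercivity gives $3^*$-monotonicity is an idea from \cite{BH}. The tests for PM and 3* in Fact~\ref{f:origin} are Lemmas~4.3 and~4.1 of \cite{BWY}, the latter proved there by convexity of the Fitzpatrick function. Proposition~\ref{p:3PM} keeps the already very short argument of \cite[Proposition~4.5]{BWY}. Proposition~\ref{p:product} is a special case of the product rules in \cite{Edwards}, and Example~\ref{ex:infinite} is a variant of examples in \cite{BWY} and \cite{Edwards}. Everything used is proved here.

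Sections~\ref{s:prelim} and~\ref{s:product} prepare two tools. Section~\ref{s:relations} deals with linear relations, Section~\ref{s:operators} contains the splitting and the examples, and Section~\ref{s:summary} assembles the classification.

Throughout, a \emph{linear relation} is an operator $A:X\to2^X$ whose graph is a linear subspace. A \emph{linear operator} is single-valued and has full domain; we do not assume continuity. Products of Hilbert spaces are orthogonal, $(B\times C)(v,w):=(Bv,Cw)$, and $\mathbf 0$ is the zero operator.

\section{Preliminaries}\label{s:prelim}

When the graph is a subspace, one point in each definition can be moved to the origin.

\begin{fact}\label{f:origin}
Let $A$ be a monotone linear relation, and let $(y,y^*)$, $(z,z^*)$ range over $\gra A$. Then $A$ is
\begin{enumerate}
\item[(i)] paramonotone if and only if $\ip{y}{y^*}=0$ forces $y^*\in A0$;
\item[(ii)] strictly monotone if and only if $\ip{y}{y^*}=0$ forces $y=0$;
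\item[(iii)] $3$-cyclic monotone if and only if $\sup_{(y,y^*)}\ip{z-y}{y^*}\le\ip{z}{z^*}$ for each $(z,z^*)$;
\item[(iv)] $3^*$-monotone if and only if $\sup_{(y,y^*)}\ip{z-y}{y^*}<+\infty$ for each $z$.
\end{enumerate}
In particular, {\rm SM} implies {\rm PM}, and {\rm 3CM} implies {\rm 3*}.
\end{fact}

\begin{proof}
Subtract $(x,x^*)$ from every pair in the first four conditions of Definition~\ref{d:classes}. This translation maps $\gra A$ onto itself and preserves differences. It also preserves the cyclic sum, since $(x-y)+(y-z)+(z-x)=0$. It therefore suffices to test $(x,x^*)=(0,0)$, which gives (i)--(iv). In (i), the condition $(y,0)\in\gra A$ follows from $(0,y^*)\in\gra A$ by subtraction from $(y,y^*)$.
\end{proof}

\section{Scalar factors on product spaces}\label{s:product}

\begin{proposition}\label{p:product}
Let $V,W$ be Hilbert spaces, $B$ a monotone linear operator on $V$, and $\lambda\ge0$. Then $A:=B\times\lambda\Id$ is monotone on $V\times W$. It has the same code as $B$, except that {\rm SM} fails if $\lambda=0$ and $W\ne\{0\}$.
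\end{proposition}

\begin{proof}
For $y=(v,w)$ and $z=(v',w')$,
\[
\ip{y}{Ay}=\ip{v}{Bv}+\lambda\|w\|^2,\qquad
\ip{z-y}{Ay}=\ip{v'-v}{Bv}+\lambda\ip{w'-w}{w}.
\]
The first expression is nonnegative, and vanishes exactly when $\ip{v}{Bv}=0$ and $\lambda w=0$. This settles tests (i) and (ii) of Fact~\ref{f:origin}. Tests (iii) and (iv) pass from $B$ to $A$ because $\ip{w'-w}{w}\le\|w'\|^2$, and from $A$ to $B$ on taking $w=w'=0$.
\end{proof}

The case $V=\{0\}$ shows that, on a nonzero space, $\lambda\Id$ has code $1111$ for $\lambda>0$ and $1011$ for $\lambda=0$.

\section{Classes of linear relations}\label{s:relations}

\begin{proposition}[\cite{BWY,Edwards}]\label{p:3PM}
A $3^*$-monotone linear relation $A$ with $(\dom A)^\perp\subset A0$ is paramonotone. In particular, so is every $3^*$-monotone linear operator.
\end{proposition}

\begin{proof}
Let $(y,y^*)\in\gra A$ with $\ip{y}{y^*}=0$. For each $z\in\dom A$, the quantity $\ip{z-ty}{ty^*}=t\ip{z}{y^*}$ is bounded above over $t\in\RR$. Hence $y^*\in(\dom A)^\perp\subset A0$, and Fact~\ref{f:origin}(i) applies.
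\end{proof}

The rest of this section recovers the accompanying statements of \cite{Edwards} on relations. It is not needed for Theorem~\ref{t:main}.

\begin{remark}\label{r:hyp}
In \cite[Proposition~5.4]{Edwards}, $A0$ is assumed closed and $\dom A$ dense in $(A0)^\perp$. Then $(\dom A)^\perp=A0$, so Proposition~\ref{p:3PM} applies. Also, adding $(\dom A)^\perp$ to the values of a linear relation changes no inner product between its domain and its range. Hence every maximal monotone linear relation satisfies $(\dom A)^\perp\subset A0$. For the same reason, if $A$ is any $3^*$-monotone linear relation, then $x\mapsto Ax+(\dom A)^\perp$ is $3^*$-monotone, and so paramonotone.
\end{remark}

\begin{example}
Let $D\ne\{0\}$ and $M\subsetneq D^\perp$ be subspaces of $X$. Some linear relation with $\dom A=D$ and $A0=M$ is $3$-cyclic monotone, hence $3^*$-monotone, without being paramonotone.
\end{example}

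\begin{proof}
Choose a unit vector $d\in D$ and $u\in D^\perp\setminus M$, and put $Ax:=\ip{x}{d}u+M$ for $x\in D$. The range is orthogonal to the domain, so every cyclic sum is zero. The graph point $(d,u)$ fails Fact~\ref{f:origin}(i).
\end{proof}

Taking a line $D\subset\RR^2$ and $M=\{0\}$ shows that the density assumption cannot be dropped. Taking a line $D\subset\ell^2$ and a proper dense subspace $M$ of $D^\perp$ shows the same for closedness.

\section{Classes of linear operators}\label{s:operators}

Maximality is disposed of by the standard argument.

\begin{fact}[see \cite{PS}]\label{f:max}
Every monotone linear operator $A$ is maximal monotone.
\end{fact}

\begin{proof}
Suppose that $(z,Az+u)$ can be added to $\gra A$ without losing monotonicity. Comparing it with the graph point over $z+tu$ gives $\|u\|^2\le t\ip{u}{Au}$ for all $t>0$. Thus $u=0$.
\end{proof}

\subsection{Operators on $\RR^2$ and $\RR^n$}

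\begin{proposition}[splitting]\label{p:split}
Let $A$ be a paramonotone linear operator on $\RR^n$, and let $V:=(\ker A)^\perp$. Then $A=B\times\mathbf 0$ on $V\times\ker A$, with $B$ strictly monotone. Consequently:
\begin{enumerate}
\item[(i)] $A$ is $3^*$-monotone;
\item[(ii)] if $n=2$ and $A$ is not strictly monotone, then $A$ is symmetric and $3$-cyclic monotone.
\end{enumerate}
\end{proposition}

\begin{proof}
For $k\in\ker A$, $y\in\RR^n$ and all $t\in\RR$,
\[
0\le\ip{y+tk}{A(y+tk)}=\ip{y}{Ay}+t\ip{k}{Ay}.
\]
Hence $\ran A\subset V$, and $A=B\times\mathbf 0$ with $B:=A|_V$. If $v\in V$ and $\ip{v}{Bv}=0$, paramonotonicity gives $v\in V\cap\ker A=\{0\}$. So $B$ is strictly monotone.

(i) By compactness of the unit sphere, there is $c>0$ with $\ip{v}{Bv}\ge c\|v\|^2$ on $V$. For fixed $z\in V$,
\[
\ip{z-v}{Bv}\le\|z\|\,\|B\|\,\|v\|-c\|v\|^2
\]
is bounded above in $v$. Thus $B$ is $3^*$-monotone, and so is $A$ by Proposition~\ref{p:product}.

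(ii) Here $\ker A\ne\{0\}$, so $\dim V\le1$ and $B$ is a nonnegative multiple of the identity. Thus $A$ is symmetric, and it is $3$-cyclic monotone by Proposition~\ref{p:product}.
\end{proof}

\begin{remark}
A symmetric monotone operator on $\RR^2$ is a product of two nonnegative scalars in a suitable orthonormal basis, so it is paramonotone by Proposition~\ref{p:product}. Together with (ii), this recovers the description in \cite{Edwards}: among monotone linear operators on the plane, PM holds precisely for those that are symmetric or satisfy SM.
\end{remark}

For the examples, identify $\RR^2$ with $\CC$, where $\ip{a}{b}=\operatorname{Re}(a\bar b)$. For $\varepsilon\ge0$ let $M_\varepsilon y:=(\varepsilon+i)y$. Since $\ip{y}{M_\varepsilon y}=\varepsilon|y|^2$, this operator is monotone, and strictly so when $\varepsilon>0$. The quantity in tests (iii) and (iv) of Fact~\ref{f:origin}, at $z=si$ and $y=t$ with $s,t\in\RR$, is
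\begin{equation}\label{e:test}
\ip{si-t}{M_\varepsilon t}=st-\varepsilon t^2.
\end{equation}

\begin{example}\label{ex:plane}
The operator $M_0$ has code $0000$, and $M_{1/3}$ has code $1101$.
\end{example}

\begin{proof}
Since $\ip{1}{M_01}=0$ and $M_01\ne0$, the operator $M_0$ fails PM. By Fact~\ref{f:origin} and Proposition~\ref{p:3PM} it fails the other three properties too. The operator $M_{1/3}$ is SM, hence PM, hence 3* by Proposition~\ref{p:split}(i). It fails 3CM because, at $s=t=1$, \eqref{e:test} equals $2/3$, whereas $\ip{i}{M_{1/3}i}=1/3$.
\end{proof}

\subsection{Operators in infinite dimensions}

The compactness step fails once $\varepsilon$ can tend to zero along the coordinates.

\begin{example}\label{ex:infinite}
Regard complex $\ell^2$ as a real Hilbert space. The bounded operator given by $(Ly)_k:=(k^{-4}+i)y_k$, $k\ge1$, has code $1100$.
\end{example}

\begin{proof}
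We have $\ip{y}{Ly}=\sum_kk^{-4}|y_k|^2>0$ for $y\ne0$, so $L$ is SM and PM. Let $z:=(i/k)_{k\ge1}\in\ell^2$, and let $y:=n^2e_n$, where $e_n$ is the $n$th unit vector. By \eqref{e:test}, $\ip{z-y}{Ly}=n-1$. This is unbounded in $n$, so 3* fails, and with it 3CM.
\end{proof}

\section{Summary}\label{s:summary}

\begin{theorem}[\cite{Edwards}]\label{t:main}
Let $X\ne\{0\}$ be a real Hilbert space. All monotone linear operators on $X$ are maximal monotone. A code is attained by one of them if and only if it appears in Table~\ref{table:codes} with $d\le\dim X$, and it is then attained by a bounded operator.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The codes of monotone linear operators, and the least dimension $d$ in which each occurs. Rows with $d=\infty$ occur on every infinite-dimensional Hilbert space.}
\label{table:codes}
\medskip
\begin{tabular}{cccc|cl}
PM&SM&3CM&3*&$d$&Operator\\ \hline
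1&1&1&1&$1$&$\Id$\\
1&0&1&1&$1$&$\mathbf 0$\\
0&0&0&0&$2$&$M_0$\\
1&1&0&1&$2$&$M_{1/3}$\\
1&0&0&1&$3$&$M_{1/3}\times\mathbf 0$\\
1&1&0&0&$\infty$&$L$\\
1&0&0&0&$\infty$&$L\times\mathbf 0$\\ \hline
\end{tabular}

\smallskip
Here $\Id$ and $\mathbf 0$ act on $\RR$.
\end{table}

\begin{proof}
Maximality is Fact~\ref{f:max}. Fact~\ref{f:origin} and Proposition~\ref{p:3PM} give
\begin{equation}\label{e:chain}
\mathrm{3CM}\ \Rightarrow\ 3^*\ \Rightarrow\ \mathrm{PM}\ \Leftarrow\ \mathrm{SM},
\end{equation}
which leaves only the seven listed codes. Proposition~\ref{p:split} excludes $1100$ and $1000$ in finite dimensions, and $1001$ in the plane. On a line the only monotone linear operators are $\lambda\Id$ with $\lambda\ge0$.

Conversely, the listed operators have the stated codes by Examples~\ref{ex:plane} and~\ref{ex:infinite} and Proposition~\ref{p:product}. If $d\le\dim X$, transfer the operator isometrically to a closed subspace of $X$, and take its product with the identity on the orthogonal complement. By Proposition~\ref{p:product} the code is unchanged.
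\end{proof}

Allowing multivalued or partially defined operators adds no row, provided that they are maximal.

\begin{corollary}
The codes of maximal monotone linear relations on $X$ are exactly those in Theorem~\ref{t:main}.
\end{corollary}

\begin{proof}
All these codes occur, by the theorem. Let $A$ be a maximal monotone linear relation. By Remark~\ref{r:hyp} it obeys \eqref{e:chain}, which settles the infinite-dimensional case.

Let $\dim X<\infty$ and $V:=\dom A$, so that $V^\perp\subset A0$. For $m\in A0$ and $(y,y^*)\in\gra A$ we have $\ip{y}{y^*+tm}\ge0$ for all $t\in\RR$, whence $A0=V^\perp$. For $y\in V$, the set $Ay$ is a coset of $A0$, so it meets $V$ in a single point $By$. This defines a linear operator $B$ on $V$. For $z\in V$ and $y^*\in Ay$ we have $\ip{z}{y^*}=\ip{z}{By}$, and $y^*\in A0$ exactly when $By=0$. Thus $B$ is monotone and, by Fact~\ref{f:origin}, has the same code as $A$. If $V=\{0\}$ that code is $1111$; otherwise apply the theorem on $V$.
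\end{proof}

\begin{thebibliography}{9}

\bibitem{BBW}
H.~H. Bauschke, J.~M. Borwein and X.~Wang.
Fitzpatrick functions and continuous linear monotone operators.
\emph{SIAM J. Optim.} 18 (2007), 789--809.

\bibitem{BWY}
H.~H. Bauschke, X.~Wang and L.~Yao.
Rectangularity and paramonotonicity of maximally monotone operators.
arXiv:1201.4220 (2012).

\bibitem{BH}
H.~Br\'ezis and A.~Haraux.
Image d'une somme d'op\'erateurs monotones et applications.
\emph{Israel J. Math.} 23 (1976), 165--186.

\bibitem{Edwards}
M.~Edwards.
Five classes of monotone linear relations and operators.
arXiv:1211.1048 (2012).

\bibitem{Iusem}
A.~N. Iusem.
On some properties of paramonotone operators.
\emph{J. Convex Anal.} 5 (1998), 269--278.

\bibitem{LT}
Z.-Q. Luo and P.~Tseng.
A decomposition property for a class of square matrices.
\emph{Appl. Math. Lett.} 4 (1991), 67--69.

\bibitem{PS}
R.~R. Phelps and S.~Simons.
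Unbounded linear monotone operators on nonreflexive Banach spaces.
\emph{J. Convex Anal.} 5 (1998), 303--328.

\end{thebibliography}

\end{document}
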